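# A One-Lemma Proof of Round-Wise Contraction for Reserve-Enhanced Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** REVERB-FL defends federated learning against poisoning by following each aggregation with gradient steps on a trusted reserve set. Its main theorem, due to Peechara and Sahay, states that every round contracts the expected optimality gap up to an explicit residual. We give a short proof in which a single bias–variance inequality handles both the aggregation and the reserve steps. The original statement leaves one constant unspecified. With an explicit value for that constant, we recover the printed bound over its whole step-size range, except when the local gradient error vanishes and the client-sampling error does not. In that case the printed bound is false in general, and our proof supplies the missing term.

## I. Introduction

Federated averaging (FedAvg) [1] trains a shared model from updates computed on clients' private data. Sampling noise, heterogeneous data and poisoned clients all push the averaged update away from the true gradient. Peechara and Sahay [2] counter these effects in audio classification with REVERB-FL, in which the server retrains the aggregated model on a small trusted dataset. Their Theorem 1 bounds the progress made in one round.

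Their proof has four lemmas, two propositions and a composition step. It treats aggregation by Young's inequality with a free parameter. It treats retraining separately, by adding noise to a contraction lemma for exact gradient steps.

Both phases, however, consist of gradient steps with an error. The cost of such a step is a convex combination of the error's second moment and its squared mean. We apply this fact once to the aggregation and once to each reserve step. The free parameter, the exact-step lemma and the separate reserve analysis are then unnecessary.

**Summary of Contributions:**

1. **Short proof.** We derive the contraction from one elementary lemma, for any number of local steps, any participation level and any dataset sizes (Theorem 1).
2. **Original constants.** We recover the bound of [2] (Corollary 1), and show by example that it needs a qualification.
3. **Conventional noise model.** The noise assumption used in [2] is nonstandard. As a supplement, we obtain the same contraction factor under the usual assumption, at half the maximal step size (Proposition 1).

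Sec. II credits earlier work, and Sec. III gives the model and results. Sec. IV tests the bounds on exactly solvable instances. Secs. V and VI discuss scope and conclude. The appendices contain the proofs, which use no result of [2].

## II. Related Works

The inequality we rely on comes from the study of inexact gradient methods. Friedlander and Schmidt [3, Lemma 2.1] prove it for step size $1/L$. Ajalloeian and Stich [4, Lemma 2 and Sec. 4.3] allow smaller steps and separate bias from noise. Our Lemma 1 is their inequality written as a convex combination, and we claim no novelty for it. Strong convexity enters only through the Polyak–Łojasiewicz inequality, as in [5].

Viewing a FedAvg round as one perturbed gradient step is standard, as is bounding local drift by a recursion [6], [7]. The split of the perturbation into local error, heterogeneity and poisoning is taken from [2]. Our supplementary proposition also retains a negative term in the descent inequality, a device used in the analysis of PAGE [8].

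Training at the server after aggregation was analyzed by Mai *et al.* [9] and Bian *et al.* [10]. The nonconvex bound in [10, Theorem 1] contains the client-sampling factor that is absent from [2]. It requires an effective step of at most $1/(27L)$ and has no poisoning term. We know of no treatment of the REVERB-FL theorem besides the original. Our contribution is its reduction to one known inequality, together with the corrections it needs.

## III. Methodology

We describe the protocol (Sec. III-A) and the attack (Sec. III-B), and then state the results (Sec. III-C). We write $|v|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for the root mean square of a random vector.

### A. Federated Learning Setup

There are $N\ge2$ clients, with objectives $\varphi_n$ and dataset sizes $D_n$. Put
$$\varphi=\frac1N\sum_{n=1}^N\varphi_n,\qquad F=\varphi-\min\varphi .$$
The initial model $\theta^{(0)}$ is square integrable.

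In round $t$, the server draws a uniform $m$-element set $S_t$ of clients, independently of the past. Each selected client starts at $\theta_{n,0}=\theta^{(t)}$ and takes the steps
$$\theta_{n,j+1}=\theta_{n,j}-\eta g_{n,j},\qquad 0\le j<\tau .$$
Let $w_n=D_n/\sum_{k\in S_t}D_k$ for $n\in S_t$, and let $w_n=0$ otherwise. With effective step $\gamma_g=\eta\tau$, the aggregated model is
$$\theta^+=\theta^{(t)}-\gamma_g g,\qquad g=\frac1\tau\sum_{n,j}w_ng_{n,j}. \tag{1}$$

The server obtains $\theta^{(t+1)}$ from $\theta^+$ by $r\ge0$ unbiased reserve steps. Each has the form
$$x\mapsto x-\gamma_r(\nabla\varphi(x)+e),\qquad \mathbb E[e\mid x]=0,\quad \|e\|\le\sigma_r. \tag{2}$$

### B. Adversarial Model Poisoning

A fixed set $A$ of clients is poisoned. We write $g_{n,j}=\hat g_{n,j}+b_{n,j}$, where $\hat g_{n,j}$ is the clean mini-batch gradient at $\theta_{n,j}$. The shift $b_{n,j}$ vanishes for $n\notin A$. For $n\in A$, it is arbitrary subject to $|b_{n,j}|\le\Gamma$. Set
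$$\beta_t=\sum_{n\in A}w_n,\qquad B^2=\mathbb E[\beta_t^2]\,\Gamma^2 .$$
For equal dataset sizes, $\beta_t=|S_t\cap A|/m$, which is the definition in [2]. For unequal sizes, the poisoned clients must be counted by weight, and we read the bound of [2] accordingly.

### C. Convergence Analysis

We work under the four assumptions of [2].

**Assumption 1 (Smoothness).** For all $n,x,y$,
$$\varphi_n(y)\le\varphi_n(x)+\langle\nabla\varphi_n(x),y-x\rangle+\tfrac L2|y-x|^2 .$$

**Assumption 2 (Bounded local gradient error).** For each selected client $n$ and each $j$,
$$\mathbb E\big[\,|\hat g_{n,j}-\nabla\varphi_n(\theta^{(t)})|^2\;\big|\;S_t\big]\le\sigma_g^2 .$$

**Assumption 3 (Bounded heterogeneity).** The vectors $h_n=\nabla\varphi_n(\theta^{(t)})-\nabla\varphi(\theta^{(t)})$ satisfy $\frac1N\sum_n\|h_n\|^2\le\zeta^2$.

**Assumption 4 (Strong convexity).** For some $\mu>0$ and all $x,y$,
$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\tfrac\mu2|y-x|^2 .$$

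**Remark.** Assumption 2 of [2] compares the local gradient with the gradient at a point $\theta_n$ that is not defined there. The appendix of [2] takes this point to be $\theta^{(t)}$, and we follow it. That appendix also divides the resulting variance by $m$, which the four assumptions do not justify (Sec. IV-B). We therefore give the result both with and without a condition that does.

**Condition V (Variance averaging).** The dataset sizes are equal. Given $\theta^{(t)}$ and $S_t$, the errors
$$\xi_n=\frac1\tau\sum_j\big(\hat g_{n,j}-\nabla\varphi_n(\theta^{(t)})\big),\qquad n\in S_t,$$
have mean zero and are pairwise uncorrelated.

**Notation.** Put $p=1-\mu\gamma_r$ and $q=(1-\mu\gamma_g)p^r$. With $v=(w_n-1/N)_{n=1}^N$, define the sampling factor $\kappa\ge0$ by
$$\kappa^2=N\lambda_{\max}\big(\mathbb E[vv^\top]\big).$$
For equal sizes, $\mathbb E[vv^\top]$ is permutation invariant, annihilates the all-ones vector and has trace $1/m-1/N$. Its other $N-1$ eigenvalues are therefore equal, and
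$$\kappa^2=\frac{N-m}{m(N-1)} .$$
This vanishes under full participation.

**Lemma 1 (One-step descent).** *Under Assumptions 1 and 4, let $x,e$ be square-integrable random vectors, let $\bar e=\mathbb E[e\mid x]$, and let $0<\gamma\le1/L$. Then*
$$\mathbb EF\big(x-\gamma(\nabla\varphi(x)+e)\big)\le(1-\mu\gamma)\,\mathbb EF(x)+\frac\gamma2\Big(L\gamma\|e\|^2+(1-L\gamma)\|\bar e\|^2\Big). \tag{3}$$

The proof is in Appendix A.

**Theorem 1 (Round-wise contraction).** *Under Assumptions 1–4, let $0<\gamma_g,\gamma_r\le1/L$. Then*
$$\mathbb EF(\theta^{(t+1)})\le q\,\mathbb EF(\theta^{(t)})+p^rK+\frac{L\gamma_r^2r}{2}\sigma_r^2, \tag{4}$$
*where*
$$K=\frac{\gamma_g}{2}\,(\sigma_g+\kappa\zeta+B)^2. \tag{5}$$
*Under Condition V, one may also take*
$$K=\frac{\gamma_g}{2}(1+L\gamma_g)\Big(\frac{\sigma_g^2}{m}+\kappa^2\zeta^2+B^2\Big). \tag{6}$$

The proof, also in Appendix A, applies Lemma 1 to (1) and (2).

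Theorem 1 of [2] asserts (4), for every $a\in(0,1)$, with
$$K=\Big(\frac{\gamma_g}{2a}+\frac{L\gamma_g^2}{2}\Big)\Big(\frac{c_s}{m}\sigma_g^2+c_\tau\zeta^2+B^2\Big),\qquad c_\tau=\frac{\tau(\tau-1)}2\eta^2L^2 . \tag{7}$$
The statement gives no value for $c_s$, although its proof calls $c_s$ an absolute constant.

**Corollary 1 (The printed bound).** *In the setting of Theorem 1, inequality (4) holds with (7) for all $a\in(0,1)$ in each of the following cases.*

*(a) Either $\sigma_g>0$ or $\kappa\zeta=0$, and $c_s=\frac{m}{L\gamma_g}(1+\kappa\zeta/\sigma_g)^2$, with $0/0$ read as $0$.*

*(b) Condition V holds, $\kappa^2\le c_\tau$, and $c_s=1$. The restriction on $\kappa$ can be dropped if $c_\tau$ is replaced by $\max\{c_\tau,\kappa^2\}$.*

*Proof.* The first factor in (7) is at least $\frac{\gamma_g}{2}(1+L\gamma_g)$, so (6) gives (b). For (a), put $s=\sigma_g+\kappa\zeta$. Cauchy–Schwarz gives
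$$(s+B)^2\le(1+L\gamma_g)\Big(\frac{s^2}{L\gamma_g}+B^2\Big),$$
and $s^2/(L\gamma_g)=c_s\sigma_g^2/m$. Now use (5). ∎

The route taken in [2] cannot give more. It passes through the estimate
$$\|g-\nabla\varphi(\theta^{(t)})\|^2\le \frac{c_s}{m}\sigma_g^2+c_\tau\zeta^2+B^2 .$$
For any constants that make this estimate true, Lemma 1 gives (7) with its first factor reduced to $\gamma_g/2$, because $\|\bar e\|\le\|e\|$.

Our last result replaces Assumption 2 by the conventional bound, which concerns mini-batch noise alone. Theorem 1 and Corollary 1 do not depend on it.

**Assumption 2′ (Conventional noise model).** Each $\nabla\varphi_n$ is $L$-Lipschitz. Given $S_t$, the noises $z_{n,j}=\hat g_{n,j}-\nabla\varphi_n(\theta_{n,j})$ have second moment at most $\sigma_g^2$ and are pairwise orthogonal in mean square. Orthogonality holds for fresh unbiased mini-batches.

**Proposition 1.** *Under Assumptions 1, 2′, 3 and 4, let the dataset sizes be equal, $0<\gamma_g\le1/(2L)$ and $0<\gamma_r\le1/L$. Then (4) holds with*
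$$K=13\gamma_g\Big[\Big(\frac1{m\tau}+c_\tau\Big)\sigma_g^2+(\kappa^2+c_\tau)\zeta^2+B^2\Big].$$

The proof is in Appendix B.

## IV. Performance Evaluation

Two scalar instances explain the qualifications above. Both have equal dataset sizes, exact gradients, no adversary, $F(\theta)=\theta^2/2$ and $\gamma_r<1$. Thus $L=\mu=1$ and $B=\sigma_r=0$, and each reserve step multiplies $\theta$ by $p>0$.

### A. Partial Participation

Take $N=2$, $m=\tau=1$, $\varphi_{1,2}(\theta)=(\theta\mp1)^2/2$ and $\theta^{(0)}=0$. Assumptions 1–4, Assumption 2′ and Condition V all hold, with $\sigma_g=0$ and $\kappa=\zeta=1$. Since $\theta^+=\pm\gamma_g$,
$$F(\theta^{(1)})=p^{2r}\gamma_g^2/2>0 .$$
But $c_\tau=0$, so the printed bound asserts $\mathbb EF(\theta^{(1)})\le0$, whatever $a$ and $c_s$ are. **The theorem of [2] is therefore false without a qualification.**

Every positive number is also a valid $\sigma_g$ here, so no $c_s$ independent of $\sigma_g$ can serve in Corollary 1(a). For $r=0$ and $\gamma_g=1$, our bound (4)–(5) holds with equality.

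### B. Multiple Local Steps

Take $m=N$, $\varphi_n(\theta)=\theta^2/2$, $\tau=2$, $\eta=1/2$ and $\theta^{(0)}=1$. Then $q=\zeta=0$. Every client visits $1,\frac12,\frac14$, so $F(\theta^{(1)})=p^{2r}/32$, and Assumption 2 holds with $\sigma_g=1/2$. The printed bound becomes
$$\frac{p^{2r}}{32}\le p^r\,\frac{1+a}{2a}\,\frac{c_s}{4m}.$$
Hence, under Assumptions 1–4 alone, $c_s$ must grow linearly with $m$ and cannot be absolute.

The same instance satisfies Assumption 2′ with $\sigma_g=0$. The right side of (4) is then zero, so Proposition 1 cannot extend to $\gamma_g=1/L$, even with a larger numerical constant.

## V. Limitations

First, the constant $c_s$ in Corollary 1(a) depends on the problem, since it absorbs the sampling error. The bounds (5) and (6) are more informative.

Second, Condition V is natural for $\tau=1$ but restrictive for $\tau>1$, where the motion of the local iterates creates bias. Neither (5) nor Proposition 1 needs it. We have not optimized the constant $13$ or the threshold $1/(2L)$.

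Third, the reserve steps are unbiased, as in the statement of the original theorem. Suppose instead that their errors satisfy $\|\bar e\|\le\varepsilon_r$ and $\|e-\bar e\|\le\sigma_r$. Lemma 1 then adds $\gamma_r\varepsilon_r^2/2$ per step, and hence $(1-p^r)\varepsilon_r^2/(2\mu)$ to (4).

## VI. Conclusion

The round-wise contraction of REVERB-FL follows from $r+1$ applications of one inequality for inexact gradient steps. The argument keeps the original contraction factor, step-size range and reserve-noise term. It also identifies the client-sampling term that the original statement omits.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] S. Peechara and R. Sahay, "REVERB-FL: Server-side adversarial and reserve-enhanced federated learning for robust audio classification," arXiv:2512.13647, 2025.

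[3] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," arXiv:1104.2373, 2011.

[4] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[5] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[6] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[7] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under a general variance condition," arXiv:2611.14239, 2026.

[8] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *Proc. ICML*, 2021.

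[9] V. S. Mai, R. J. La, and T. Zhang, "Federated learning with server learning: Enhancing performance for non-IID data," arXiv:2210.02614, 2022.

[10] J. Bian, L. Wang, K. Yang, C. Shen, and J. Xu, "Accelerating hybrid federated learning convergence under partial participation," arXiv:2304.05397, 2023.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

*Proof of Lemma 1.* Put $G=\nabla\varphi(x)$ and $\ell=L\gamma\le1$. Averaging Assumption 1 over the clients gives
$$
\begin{aligned}
F(x-\gamma(G+e))-F(x)&\le-\gamma\langle G,G+e\rangle+\tfrac{\gamma\ell}2|G+e|^2\\
&=\tfrac\gamma2\Big[\ell\big(|e|^2-|G|^2\big)-2(1-\ell)\langle G,G+e\rangle\Big].
\end{aligned}
$$
In expectation, the $e$ in the last inner product may be replaced by $\bar e$. The inequality $|G+\bar e|^2\ge0$ rearranges to $-2\langle G,G+\bar e\rangle\le|\bar e|^2-|G|^2$. So the bracket has expectation at most
$$\ell\|e\|^2+(1-\ell)\|\bar e\|^2-\|G\|^2 .$$
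Minimizing both sides of Assumption 4 over $y$ gives $|G|^2\ge2\mu F(x)$, and (3) follows. ∎

### B. The Aggregation Step

Since $\sum_nw_n=1$ and $\sum_nh_n=0$, the error $e=g-\nabla\varphi(\theta^{(t)})$ in (1) equals $\xi+d+b$, where
$$\xi=\sum_nw_n\xi_n,\qquad d=\sum_nv_nh_n,\qquad b=\frac1\tau\sum_{n,j}w_nb_{n,j}.$$
These terms satisfy
$$\|\xi\|\le\sigma_g,\qquad\|d\|\le\kappa\zeta,\qquad\|b\|\le B. \tag{8}$$
The first bound follows from Jensen's inequality and Assumption 2. For the second, $v$ is independent of the $h_n$, so the definition of $\kappa$, applied in each coordinate, gives $\|d\|^2\le\frac{\kappa^2}N\sum_n\|h_n\|^2$. The third holds because $|b|\le\beta_t\Gamma$.

Thus $\|\bar e\|\le\|e\|\le\sigma_g+\kappa\zeta+B$, and Lemma 1 gives
$$\mathbb EF(\theta^+)\le(1-\mu\gamma_g)\,\mathbb EF(\theta^{(t)})+K \tag{9}$$
with $K$ as in (5).

Under Condition V, we have $\|\xi\|^2\le\sigma_g^2/m$, and $\xi$ has mean zero given $(\theta^{(t)},S_t)$. That pair determines $d$, so
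$$\|\xi+d\|^2=\|\xi\|^2+\|d\|^2\le Z:=\sigma_g^2/m+\kappa^2\zeta^2 .$$
Also $\mathbb Ev=0$, so $\bar e=\mathbb E[b\mid\theta^{(t)}]$ and $\|\bar e\|\le B$. With $\ell=L\gamma_g\le1$,
$$\ell\|e\|^2+(1-\ell)\|\bar e\|^2\le2\ell(Z+B^2)+(1-\ell)B^2\le(1+\ell)(Z+B^2).$$
Lemma 1 now gives (9) with $K$ as in (6).

### C. Reserve Steps and Conclusion

A reserve step (2) has $\bar e=0$. By Lemma 1, it takes an expected gap $\Delta$ to at most $p\Delta+L\gamma_r^2\sigma_r^2/2$. Assumptions 1 and 4 force $\mu\le L$, so $0\le p\le1$. After $r$ steps,
$$\mathbb EF(\theta^{(t+1)})\le p^r\,\mathbb EF(\theta^+)+\frac{L\gamma_r^2r}{2}\sigma_r^2 .$$
Substituting (9) proves (4). ∎

## Appendix B: Proof of Proposition 1

The reserve steps are unchanged, so it suffices to prove (9). Put $G=\nabla\varphi(\theta^{(t)})$ and $u_{n,j}=\nabla\varphi_n(\theta_{n,j})-\nabla\varphi_n(\theta^{(t)})$. Then
$$g_{n,j}=G+h_n+z_{n,j}+b_{n,j}+u_{n,j},\qquad |u_{n,j}|\le L\eta\sum_{i<j}|g_{n,i}|. \tag{10}$$

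Let $U_j=\big\|\sum_nw_n|u_{n,j}|\big\|$ and $M=\|G\|+\zeta+\sigma_g+B$. Jensen's inequality and $\mathbb Ew_n=1/N$ show that $\sum_nw_n|h_n|$ and $\sum_nw_n|z_{n,i}|$ have root mean square at most $\zeta$ and $\sigma_g$, respectively. Also $\sum_nw_n|b_{n,i}|\le\beta_t\Gamma$. Hence (10) gives $U_j\le L\eta\sum_{i<j}(M+U_i)$, and by induction
$$U_j\le\big((1+L\eta)^j-1\big)M\le\tfrac43L\eta jM\qquad(j<\tau).$$
The last step uses $\exp(s)-1\le4s/3$ on $[0,\frac12]$. The average of the $U_j$ is therefore at most $\lambda M$, where $\lambda=\frac23L\eta(\tau-1)$. Note that $\lambda\le\frac13$ and $\lambda^2\le c_\tau$.

Now average the identity in (10). The $m\tau$ noises are orthogonal, and the bounds on $d$ and $b$ in (8) still apply. So $e=g-G$ satisfies
$$\|e\|\le\tfrac13\|G\|+R,\qquad R=\frac{\sigma_g}{\sqrt{m\tau}}+\lambda\sigma_g+\kappa\zeta+\lambda\zeta+\tfrac43B .$$
Since $\|G\|\le\|g\|+\|e\|$, we get $\|e\|\le\frac12\|g\|+\frac32R$, and thus $\|e\|^2\le\frac12\|g\|^2+\frac92R^2$.

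Smoothness and the identity $-2\langle G,g\rangle=|e|^2-|G|^2-|g|^2$ give
$$
\begin{aligned}
\mathbb EF(\theta^+)&\le\mathbb EF(\theta^{(t)})+\tfrac{\gamma_g}2\big(\|e\|^2-\|G\|^2-(1-L\gamma_g)\|g\|^2\big)\\
&\le(1-\mu\gamma_g)\,\mathbb EF(\theta^{(t)})+\tfrac94\gamma_gR^2,
\end{aligned}
$$
where the second line uses $L\gamma_g\le\frac12$ and $|G|^2\ge2\mu F(\theta^{(t)})$. Finally, Cauchy–Schwarz with coefficients $(1,1,1,1,\frac43)$ yields
$$R^2\le\frac{52}9\Big[\Big(\frac1{m\tau}+c_\tau\Big)\sigma_g^2+(\kappa^2+c_\tau)\zeta^2+B^2\Big].$$
Since $\frac94\cdot\frac{52}9=13$, this proves (9) with the stated $K$. ∎
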